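# Interpolate and Stabilize Layer-wise Sampling for Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

FastGCN approximates a graph convolutional network (GCN) with node samples drawn independently across layers. New sampling probabilities and debiased weights help it only erratically, and this has been blamed on the independence itself. This paper asks how many nodes per layer an independent unbiased sampler needs before its error stops growing with depth. For every graph, the threshold is $\kappa=\|P\|_F^2$, where $P$ is the propagation matrix. With $s<\kappa$ nodes per layer on average, the best worst-case second moment after $L$ layers is $(\kappa/s)^L$, up to a factor $1/(1-s/\kappa)$. With $s>\kappa$, it is bounded by a function of $s/\kappa$ alone. The upper bounds hold for ReLU networks. They rest on a sampler that keeps FastGCN's inclusion probabilities but replaces reweighting by interpolation. In contrast, if $P$ is invertible, no fixed reweighting rule that ever drops a node is stable. We also show that a prescribed accuracy at all depths costs at most 36 times the nodes needed for one layer.

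## 1 Introduction

Layer-wise sampling controls the cost of an $L$-layer GCN (Kipf & Welling, 2017) by computing embeddings for only $s$ nodes in each layer. FastGCN (Chen et al., 2018a) draws the layers independently, with probabilities proportional to the squared column norms of $P$. LADIES (Zou et al., 2019) conditions each layer on the one above it.

Chen et al. (2023) propose two changes to these methods: "flat" probabilities, proportional to the unsquared column norms, and weights that debias sampling without replacement. Both help LADIES on most of their benchmarks. The results for FastGCN are mixed. On ogbn-arxiv, for instance, flat probabilities lower its accuracy from 25.44% to 22.76%. The authors suggest that the sparse connections between independently drawn layers outweigh any gain from better sampling. This leads to our question:

> If the layers remain independent, how far can calibration and debiasing go? In particular, how many nodes per layer are needed to keep the error bounded at every depth?

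We allow any distribution on node sets and any unbiased linear estimator built from the sampled nodes. The answer has three parts.

First, the critical sample size is exactly $\|P\|_F^2$ (Theorem 1). Below it, we find the optimal growth at every finite depth, up to a factor that depends on neither the depth nor the number of nodes. The optimal sampler has FastGCN's original inclusion probabilities, and it needs no assumption on the norms of the embeddings.

Second, reweighting cannot reach this threshold (Propositions 3 and 4). On some graphs with $n$ nodes, a stable reweighting rule must keep all $n$ nodes, while our sampler needs three per layer on average.

Third, in terms of sample size, accuracy at arbitrary depth costs only a constant factor more than accuracy at depth one (Theorem 2).

### 1.1 Background and Related Work

**Sampling-based GCN training.** The samplers of Zou et al. (2019), Chen et al. (2023) and Balın & Çatalyürek (2023) are designed from one-layer variances. Zeng et al. (2020) observe that connectivity between independent layers decays with depth, and Niu et al. (2025) derive infinite-width covariance recursions for given samplers. VR-GCN (Chen et al., 2018b) builds control variates from stored embeddings. Ours use no training history.

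**Unbiased low-rank approximation.** Optimal one-step sketches are studied by Benzing et al. (2019) and Bakong et al. (2026). The closest work is Liu (2026). It determines the optimal mean-square growth factor and the stability threshold for products of independent unbiased *rank-constrained* approximations of a matrix. The growth rate in our lower bound should be credited to that work, and we include a short finite-depth proof for completeness. However, a matrix of rank $s$ may read all $n$ node embeddings, and then it saves none of them. Our contribution is that *sampling nodes* attains the same rate and threshold, with graph-independent constants and with nonlinear activations between the layers. To our knowledge, these upper bounds are new.

**Tools.** We use the determinantal expectation formula of Mutný et al. (2020), the least-squares sampler of Dolbeault & Chkifa (2023), and the observation of Cai & Wang (2020) that ReLU does not increase Dirichlet energy. Tremblay et al. (2017) previously used determinantal sampling to recover graph signals.

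## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $P^{[i]}$ for the $i$-th column of $P$.

### 2.1 Graph Convolutional Networks

Let $A$ be the adjacency matrix of an undirected graph on $[n]$. Put $d_i=1+\sum_jA_{ij}$, $D=\mathrm{diag}(d_i)$ and
$$P=D^{-1/2}(A+I)D^{-1/2}.$$
Then $P$ is symmetric and entrywise nonnegative, $\|P\|=1$, and $Ph=h$ for the unit vector $h$ with $h_i\propto\sqrt{d_i}$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $P$, with eigenvalues $\lambda_j$. Define
$$c_i=\|P^{[i]}\|\in(0,1],\qquad \kappa=\sum_ic_i^2=\sum_j\lambda_j^2,\qquad p_i=c_i^2/\kappa .$$
The $p_i$ are FastGCN's probabilities. The flat probabilities are proportional to $c_i$.

A *network* computes
$$H^{(l+1)}=\sigma\big(PH^{(l)}W^{(l)}\big),\qquad l=0,\dots,L-1,$$
where $\|W^{(l)}\|\le1$ and $\sigma(t)=\max(t,\alpha t)$ for some $\alpha\in[0,1]$. This class contains ReLU, leaky ReLU and linear networks with any number of channels. Since $\sigma$ is positively homogeneous, unnormalized weights simply multiply our upper bounds by $\prod_l\|W^{(l)}\|^2$.

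### 2.2 Layer-wise Sampling

A *sampler* is a sequence of independent random matrices $\hat P_0,\dots,\hat P_{L-1}$ with finite second moments and $\mathbb E\hat P_l=P$. It is history-oblivious: its law may depend on the graph, but not on the features or the weights. The sampled network is
$$\hat H^{(0)}=H^{(0)},\qquad \hat H^{(l+1)}=\sigma\big(\hat P_l\hat H^{(l)}W^{(l)}\big).$$
Let $\mathcal S_l$ be the set of nonzero columns of $\hat P_l$. Only the rows of $\hat H^{(l)}$ indexed by $\mathcal S_l$ have to be computed. We call $\mathbb E|\mathcal S_l|$ the *size* of $\hat P_l$.

A *reweighting sampler* uses i.i.d. copies of $PS$, where $S=\mathrm{diag}(\beta_i)$ and $\mathbb E\beta_i=1$. FastGCN with replacement has this form with $\beta\ge0$. So do its debiased variants in Chen et al. (2023).

## 3 Problem Setup and Main Results

The *gain* and the *error* of a sampler are
$$\sup\mathbb E\|\hat H^{(L)}\|_F^2\qquad\text{and}\qquad\sup\mathbb E\|\hat H^{(L)}-H^{(L)}\|_F^2 ,$$
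where the suprema run over all networks and all inputs with $\|H^{(0)}\|_F=1$. Since $\|H^{(L)}\|_F\le1$, their square roots differ by at most one. Restricting the output to an independent uniform batch of $b$ nodes multiplies both by $b/n$.

Let $G_L(s)$ be the infimum of the gain over samplers whose layers have size at most $s$.

**Theorem 1 (critical sample size).** *The following hold for every graph and every $L\ge1$.*

*(a) If $0<s<\kappa$, then*
$$\Big(\frac\kappa s\Big)^L\le G_L(s)\le\frac1{1-s/\kappa}\Big(\frac\kappa s\Big)^L .$$
*The upper bound is achieved by a sampler that includes node $i$ with probability exactly $sp_i$.*

*(b) $G_L(\kappa)\le e(L+1)$.*

*(c) If $0<\eta\le1/2$ and $s\ge(1+21\eta)\kappa$, then $G_L(s)\le401\,\eta^{-10}$.*

*The samplers in (a) and (c) have i.i.d. layers, with a law that does not depend on $L$.*

For small errors, the relevant quantity is
$$s_\varepsilon=\sum_{i=1}^n\frac{c_i^2}{c_i^2+\varepsilon}\le\frac\kappa\varepsilon .$$

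**Theorem 2 (accuracy at every depth).** *Let $0<\varepsilon\le1$. Every one-layer sampler with error at most $\varepsilon$ has size at least $s_\varepsilon$. Conversely, there is a random matrix of size at most $36s_\varepsilon$ whose i.i.d. copies give error at most $\varepsilon$ for every $L$. This upper bound holds for every 1-Lipschitz activation with $\sigma(0)=0$, including ELU.*

**Remark.** A $d$-regular graph has $\kappa=n/(d+1)$. In general, the diagonal of $P$ and Jensen's inequality give $\kappa\ge n/\bar d^{\,2}$, where $\bar d$ is the mean of the $d_i$. The statistics in Chen et al. (2023, Table 1) then give $\kappa>3000$ for ogbn-mag. Their sample size of 512 is therefore well below the threshold for that graph.

## 4 Reconsider Reweighting in Deep Layer-wise Sampling

Proofs for this section are collected in Appendix A.

### 4.1 Reweighting Strategies and Their Limitations

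Flat probabilities suit embeddings whose rows have equal norms. In a deep sampled network, however, the input of a layer also carries the noise of earlier layers. Amplifying that noise favors different probabilities.

**Proposition 3.** *Consider a reweighting sampler with $\beta\ge0$. Let $\pi_i=\Pr(\beta_i\ne0)$ and $s=\sum_i\pi_i$. Already for a one-channel ReLU network, its gain is at least*
$$\Big(\frac\kappa s\,e^{\mathrm{KL}(p\,\|\,\pi/s)}\Big)^L .$$

**Remark.** The loss from flat probabilities can be arbitrarily large. Take $m$ disjoint edges and $m$ disjoint cliques of order $2k^2$, so that $\kappa=2m$. The total flat weight is $\sqrt2m$ on the edges and $\sqrt2km$ on the cliques. Draw $s\le k^2m$ nodes successively without replacement.

At least half of the clique weight always remains, so each draw hits one of the $m$ edges with probability at most $2/k$. A given edge thus receives at most $2s/(km)$ nodes on average. Apply Proposition 3 to that component, whose own $\kappa$ equals 1. For any nonnegative debiasing weights, the gain is at least $\big(\frac k4\cdot\frac\kappa s\big)^L$. By comparison, FastGCN with replacement has gain at most $(1+\kappa/s)^L$ on every graph, because it satisfies $\mathbb E\|PSx\|^2\le\|Px\|^2+\frac\kappa s\|x\|^2$.

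The second limitation applies to all probabilities and all weights.

**Proposition 4.** *For a reweighting sampler, let $v=\mathbb E\|PSh-h\|^2$. For $L\ge2$, its gain is at least $1+(L-2)v^2/n$. In particular, if $P$ is invertible, the gain is unbounded in $L$ unless $S=I$ almost surely.*

**Remark.** For a Paley graph of order $n$, the eigenvalues of $A+I$ are $(n+1)/2$ and $(1\pm\sqrt n)/2$, and $\kappa<2$. A stable reweighting sampler must keep all $n$ nodes. By Theorem 1(c), size three suffices for a gain bounded by an absolute constant.

### 4.2 A Limit Shared by All Samplers

**Proposition 5.** *(i) A sampler with layer sizes $s_0,\dots,s_{L-1}$ has gain at least $\prod_l(\kappa/s_l)$, already for a one-channel linear network.*

*(ii) Suppose that $\mathbb E\hat P=P$, that $\hat P$ has size at most $s$, and that $\mathbb E\hat P^TN\hat P\preceq(\kappa/s)N$ for some $N\succ0$. Then column $i$ of $\hat P$ is nonzero with probability exactly $sp_i$.*

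Part (i) is the lower bound in Theorem 1(a). Part (ii) says that a layer achieving the optimal rate in any quadratic norm must use FastGCN's probabilities.

## 5 Interpolated Sampling

We now construct such a layer.

### 5.1 Determinantal Sampling

For a symmetric matrix $0\preceq K\preceq I$, the determinantal sample $\mathcal S\sim\mathrm{DPP}(K)$ is defined by
$$\Pr(\mathcal T\subseteq\mathcal S)=\det K_{\mathcal{TT}}\qquad\text{for all }\mathcal T\subseteq[n].$$
We use two standard facts (Hough et al., 2006; Kulesza & Taskar, 2012).

**(D1)** If $K\prec I$ and $\Lambda=K(I-K)^{-1}$, then $\Pr(\mathcal S=\mathcal T)=\det\Lambda_{\mathcal{TT}}/\det(I+\Lambda)$.

**(D2)** Fix an orthonormal eigenbasis of $K$, and keep each eigenvector independently with probability equal to its eigenvalue. Let $\Pi$ be the orthogonal projection onto the $r$ retained vectors. Choose an $r$-element set $\mathcal T$ with probability $\det\Pi_{\mathcal{TT}}$. The resulting set has law $\mathrm{DPP}(K)$.

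The link to FastGCN is that $(P^2)_{ii}=c_i^2$. For $\theta=s/\kappa\le1$, the kernel $\theta P^2$ is admissible, and it includes node $i$ with probability $sp_i$.

### 5.2 Interpolation Algorithm

Write $N_\theta=I-\theta P^2$.

> **Algorithm 1.** Input: $\theta\in(0,1)$.
> 1. Set $\Lambda=\theta P^2N_\theta^{-1}$ and draw $\mathcal S\sim\mathrm{DPP}(\theta P^2)$.
> 2. Let $\Lambda_{\mathcal S}^+$ be the $n\times n$ matrix equal to $(\Lambda_{\mathcal{SS}})^{-1}$ on $\mathcal S\times\mathcal S$ and zero elsewhere.
> 3. Return $\hat P=PN_\theta^{-1}\Lambda_{\mathcal S}^+$.

By (D1), the inverse in step 2 exists almost surely. The vector $\theta P\hat Px=\Lambda\Lambda_{\mathcal S}^+x$ is the kernel interpolant of $x$ from the sampled nodes. Unlike reweighting, this rule can pass information to a node none of whose neighbors was sampled.

### 5.3 Analysis of Variance

The next two lemmas are proved in Appendix B.

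**Lemma 6.** *Algorithm 1 has size $\theta\kappa$ and satisfies*
$$\mathbb E\hat P=P,\qquad\mathbb E\hat P^TN_\theta\hat P\preceq\theta^{-1}N_\theta .$$

The quadratic form in this bound combines the squared Euclidean norm with the Dirichlet energy of the two-step random walk. Neither is increased by the rest of a GCN layer.

**Lemma 7.** *Let $N=aI+b(I-P^2)$, with $a>0$ and $b\ge0$. If every layer satisfies $\mathbb E\hat P_l^TN\hat P_l\preceq gN$, then the gain is at most $g^L(a+b)/a$.*

**Proof of Theorem 1(a) and (b).** The lower bound is Proposition 5(i). Lemmas 6 and 7, with $a=1-\theta$ and $b=\theta$, bound the gain of Algorithm 1 by $\theta^{-L}/(1-\theta)$. Take $\theta=s/\kappa$ for (a), and $\theta=L/(L+1)$ for (b). ∎

### 5.4 Sampling Time

By (D2), $|\mathcal S|$ is a sum of independent Bernoulli variables, so its variance is at most $s$. The forward pass uses only the block of $\hat P_l$ on $\mathcal S_{l+1}\times\mathcal S_l$. Once $\Lambda$ and $PN_\theta^{-1}$ are available, this block costs $O(s^3)$ operations in expectation for $s\ge1$, and it can be prepared before training. A direct implementation, however, spends $O(n^3)$ operations once per graph. Our optimality claims concern the number of sampled nodes, and not running time.

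## 6 Stabilized Sampling

The bound for Algorithm 1 degenerates as $\theta\to1$, because Dirichlet energy barely detects noise in smooth directions. We control these directions with a control variate. Proofs for this section are in Appendix C.

### 6.1 A History-oblivious Control Variate

We use the following published result, specialized to the uniform measure on $[n]$.

**Lemma 8** (Dolbeault & Chkifa, 2023, Theorem 1.1, bound (2)). *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $r\ge2$, and let $m\ge r$. There is a random weighted least-squares map $T:\mathbb R^n\to V$, reading at most $m$ coordinates, such that for every $x$,*
$$\mathbb E\|x-Tx\|^2\le\Big(1+\big(1-\sqrt{(r-1)/m}\big)^{-2}\Big)\,\mathrm{dist}(x,V)^2 .$$

Following the classical control variate construction, we propagate the fit $Tx$ exactly and sample only its residual.

**Lemma 9.** *For every subspace $V$ and every $\nu>0$, there is a random matrix $\hat P_V$ of size at most $4\dim V+s_\nu$ such that*
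$$\mathbb E\hat P_V=P,\qquad\mathbb E\|(\hat P_V-P)x\|^2\le5\nu\,\mathrm{dist}(x,V)^2\quad\text{for all }x.$$

For Theorem 2, we let $V$ be spanned by the eigenvectors with $\lambda_j^2>1/2$. The noise added in a layer is then a small fraction of the squared norm that $P$ removes in that layer, so the total noise telescopes.

### 6.2 Stabilizing the Critical Sampler

That choice of $V$ can cost $8\kappa$ nodes, which is too many for Theorem 1(c). We instead reuse the determinantal sample. It already determines the smooth part of a signal stably, apart from a subspace of expected dimension $O(\eta\kappa)$. Applying Lemma 9 only to this subspace gives the following.

**Proposition 10.** *Let $0<\eta\le1/2$, $f=2/(1+40\eta^{-5})$ and $N=I-P^2+f^2I$. There is a random matrix $\hat P$ of size at most $(1+21\eta)\kappa$ such that*
$$\mathbb E\hat P=P,\qquad\mathbb E\hat P^TN\hat P\preceq N .$$

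**Proof of Theorem 1(c).** By Lemma 7, the gain is at most $1+f^{-2}=1+(20\eta^{-5}+\frac12)^2$. Since $\eta^{-5}\ge32$, this is at most $401\eta^{-10}$. ∎

## 7 Conclusion and Discussion

Independence between layers forces exponential error growth exactly when the sample size is below $\|P\|_F^2$. Above that size, the instability of FastGCN can be removed while the layers stay independent, unbiased and history-oblivious. In general this requires an estimator that goes beyond reweighting.

The results have several limits. Sample sizes are counted in expectation, and only the forward pass is analyzed. The general lower bound is witnessed by the linear network in our class; for ReLU alone, we prove it only for nonnegative reweighting. It also relies on independence, so it does not apply to LADIES. We do not know whether the factor $L+1$ at the threshold is necessary, and the exponent 10 is not optimized. Finally, use on large benchmarks would require a fast approximation of the dense matrices in Algorithm 1.

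## Appendix A: Proofs of the Lower Bounds

Throughout this appendix, networks have one channel and all weights equal 1.

### A.1 Proof of Proposition 3

Take the unit input $x_i=\sqrt{p_i}$. All quantities are nonnegative, so ReLU acts as the identity. Each output coordinate is a sum of nonnegative path contributions, and its square is at least the sum of their squares. Cauchy–Schwarz gives $\mathbb E\beta_i^2\ge1/\pi_i$. By independence of the layers,
$$\mathbb E\|\hat H^{(L)}\|^2\ge\sum_{i_0,\dots,i_L}p_{i_0}\prod_{l=0}^{L-1}\frac{P_{i_{l+1}i_l}^2}{\pi_{i_l}}=\mathbb E\prod_{l=0}^{L-1}\frac{c_{I_l}^2}{\pi_{I_l}} .$$
Here $(I_l)$ is the Markov chain that starts from $p$ and moves from $i$ to $j$ with probability $P_{ji}^2/c_i^2$. It is stationary, because $p_iP_{ji}^2/c_i^2=P_{ji}^2/\kappa$ is symmetric in $i$ and $j$. By Jensen's inequality, the last expectation is at least $\exp\big(L\sum_ip_i\log(\kappa p_i/\pi_i)\big)$, which is the stated bound. ∎

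### A.2 Proof of Proposition 4

Use the linear network with input $h$, and write $S_l=I+\Delta_l$. Expand
$$h^T\hat H^{(L)}=h^TPS_{L-1}\cdots PS_0h$$
according to the set of layers that contribute a factor $\Delta_l$. Terms belonging to different sets are orthogonal in $L^2$, since the $\Delta_l$ are independent and centered.

The empty set contributes 1. The set $\{l,l+2\}$ contributes
$$h^T\Delta_{l+2}P^2\Delta_lh=\langle\xi_{l+2},\xi_l\rangle,\qquad \xi_l=P\Delta_lh .$$
With $C=\mathbb E\xi_l\xi_l^T$, its second moment is $\mathrm{tr}(C^2)\ge(\mathrm{tr}\,C)^2/n=v^2/n$. There are $L-2$ such sets, which proves the bound.

If $P$ is invertible and $v=0$, then $Sh=h$ almost surely. All entries of $h$ are positive, so $S=I$. ∎

### A.3 Proof of Proposition 5

Let $B$ be a random square matrix with $\mathbb EB^TB\preceq I$ and mean $\bar B$. Put $Z=B\bar B^T$, and let $\Pi$ be the orthogonal projection onto the range of $Z$. Then
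$$\|Z-\Pi\|_F^2=\|Z\|_F^2-2\,\mathrm{tr}Z+\mathrm{rank}\,Z .$$
We have $\mathbb E\|Z\|_F^2\le\|\bar B\|_F^2=\mathbb E\,\mathrm{tr}Z$. Therefore
$$\|\bar B\|_F^2+\mathbb E\|Z-\Pi\|_F^2\le\mathbb E\,\mathrm{rank}\,Z\le\mathbb E\,\mathrm{rank}\,B.\tag{1}$$

**(i)** Fix $\zeta>0$. Define $X_L=I$ and $X_l=\mathbb E\hat P_l^TX_{l+1}\hat P_l+\zeta I$. Inequality (1) applies to $B_l=X_{l+1}^{1/2}\hat P_lX_l^{-1/2}$ and gives $\|\bar B_l\|_F^2\le s_l$. Moreover,
$$P^L=\bar B_{L-1}\cdots\bar B_0X_0^{1/2}.$$
Write $\varsigma_j$ for the singular values in decreasing order. Horn's inequality states that, for $q>0$,
$$\sum_j\varsigma_j(M_1\cdots M_k)^q\le\sum_j\prod_i\varsigma_j(M_i)^q$$
(Horn & Johnson, 1991, Section 3.3). Taking $q=2/L$ and then applying Hölder's inequality, we obtain
$$\kappa=\sum_j\varsigma_j(P^L)^{2/L}\le\|X_0\|^{1/L}\prod_l\|\bar B_l\|_F^{2/L}\le\Big(\|X_0\|\prod_ls_l\Big)^{1/L}.$$
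As $\zeta\to0$, $\|X_0\|$ tends to $\sup_{\|x\|=1}\mathbb E\|\hat P_{L-1}\cdots\hat P_0x\|^2$. This proves (i).

**(ii)** Let $\theta=s/\kappa$ and $B=\sqrt\theta\,N^{1/2}\hat PN^{-1/2}$, and let $\mathcal S$ be the set of nonzero columns of $\hat P$. We have
$$\|\bar B\|_F^2\ge\mathrm{tr}(\bar B^2)=\theta\kappa=s,$$
with equality only if $\bar B$ is symmetric. Compare this with (1). It follows that $\bar B$ is symmetric and that $B\bar B$ is almost surely a projection of rank $|\mathcal S|$.

The similar matrix $\theta\hat PP=\theta\hat P_{:,\mathcal S}P_{\mathcal S,:}$ is thus idempotent of rank $|\mathcal S|$. Both factors have full rank, so $\theta P_{\mathcal S,:}\hat P_{:,\mathcal S}=I$. Hence $\theta(P\hat P)_{ii}=\mathbf 1_{\{i\in\mathcal S\}}$ for every $i$. Taking expectations gives $\Pr(i\in\mathcal S)=\theta c_i^2=sp_i$. ∎

## Appendix B: Analysis of Interpolated Sampling

### B.1 Proof of Lemma 6

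For invertible $\Lambda$, Mutný et al. (2020, Theorem 1) show that $\mathbb E\Lambda_{\mathcal S}^+=(I+\Lambda)^{-1}$. We give an argument that also covers singular $P$.

Differentiate the polynomial identity $\sum_{\mathcal T}\det\Lambda_{\mathcal{TT}}=\det(I+\Lambda)$ with respect to the entries of $\Lambda$. This gives
$$\sum_{\mathcal T\ne\emptyset}\mathrm{adj}(\Lambda_{\mathcal{TT}})=\mathrm{adj}(I+\Lambda),$$
where each adjugate is padded with zeros. Divide by $\det(I+\Lambda)$. The right side becomes $(I+\Lambda)^{-1}=N_\theta$. By (D1), the terms with invertible $\Lambda_{\mathcal{TT}}$ sum to $\mathbb E\Lambda_{\mathcal S}^+$.

If $\Lambda_{\mathcal{TT}}$ is singular, its adjugate is positive semidefinite and has range in $\ker\Lambda_{\mathcal{TT}}$. A padded vector $y$ from this kernel satisfies $y^T\Lambda y=0$, so $y\in\ker\Lambda=\ker P$. Consequently,
$$\mathbb E\Lambda_{\mathcal S}^+=N_\theta-Z\qquad\text{for some }Z\succeq0\text{ with }PZ=0 .$$
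Since $P$ commutes with $N_\theta$, we get $\mathbb E\hat P=P$. Finally,
$$\hat P^TN_\theta\hat P=\theta^{-1}\Lambda_{\mathcal S}^+\Lambda\Lambda_{\mathcal S}^+=\theta^{-1}\Lambda_{\mathcal S}^+ .$$
Taking expectations gives the second-moment bound. The same identity shows that the nonzero columns of $\hat P$ are exactly those in $\mathcal S$. The size is therefore $\mathrm{tr}(\theta P^2)=\theta\kappa$. ∎

### B.2 Proof of Lemma 7

Since $P^2h=h$,
$$x^T(I-P^2)x=\frac12\sum_{i,j}(P^2)_{ij}h_ih_j\Big(\frac{x_i}{h_i}-\frac{x_j}{h_j}\Big)^2 .$$
The coefficients are nonnegative. Also, $\sigma(x_i)/h_i=\sigma(x_i/h_i)$, and $\sigma$ is 1-Lipschitz. Thus $\sigma$ does not increase this form, and it does not increase $\|x\|^2$.

Applying this to each column, for $\|W\|\le1$ we obtain
$$\|N^{1/2}\sigma(ZW)\|_F\le\|N^{1/2}ZW\|_F\le\|N^{1/2}Z\|_F .$$
Because $\hat P_l$ is independent of $\hat H^{(l)}$, it follows that
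$$\mathbb E\|N^{1/2}\hat H^{(l+1)}\|_F^2\le g\,\mathbb E\|N^{1/2}\hat H^{(l)}\|_F^2 .$$
Iterate, and use $aI\preceq N\preceq(a+b)I$. ∎

## Appendix C: Analysis of Stabilized Sampling

### C.1 Proof of Lemma 9

Let $r=\dim V$. We first obtain a random linear map $T$ that reads at most $4r$ coordinates and satisfies $\mathbb E\|x-Tx\|^2\le5\,\mathrm{dist}(x,V)^2$.

- If $r\ge2$, use Lemma 8 with $m=4r$.
- If $V$ is spanned by a unit vector $u$, draw $i$ with probability $u_i^2$ and set $Tx=ux_i/u_i$. This map fixes $V$. For $z\perp V$, it satisfies $\mathbb E\|z-Tz\|^2\le2\|z\|^2$.
- If $r=0$, take $T=0$.

Independently of $T$, keep each node $i$ independently with probability $\pi_i=c_i^2/(c_i^2+\nu)$. Let $S'$ be diagonal, with entry $1/\pi_i$ at kept nodes and zero elsewhere. For every $y$,
$$\mathbb E\|P(S'-I)y\|^2=\sum_ic_i^2(1/\pi_i-1)y_i^2=\nu\|y\|^2 .$$
Set $\hat P_V=PT+PS'(I-T)$. It reads only the coordinates read by $T$ or $S'$, so its size is at most $4r+s_\nu$. The mean and variance claims follow from $\hat P_V-P=P(S'-I)(I-T)$. ∎

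### C.2 Proof of Theorem 2

**Lower bound.** Let $\pi_i$ be the probability that column $i$ of $\hat P$ is nonzero. Cauchy–Schwarz gives $\mathbb E\|\hat P^{[i]}\|^2\ge c_i^2/\pi_i$. The linear network with input $e_i$ therefore has error at least $c_i^2(1/\pi_i-1)$. Hence $\pi_i\ge c_i^2/(c_i^2+\varepsilon)$, and we sum over $i$.

**Upper bound.** Let $V=\mathrm{span}\{u_j:\lambda_j^2>1/2\}$. Then
$$\dim V\le2\kappa,\qquad \mathrm{dist}(x,V)^2\le2\big(\|x\|^2-\|Px\|^2\big).$$
Put $\gamma=\varepsilon/(1+\varepsilon)$ and apply Lemma 9 with $\nu=\gamma/10$. This gives
$$\mathbb E\|(\hat P_V-P)x\|^2\le\gamma\big(\|x\|^2-\|Px\|^2\big).\tag{2}$$
Since $c_i\le1$, we have $\kappa\le(1+\varepsilon)s_\varepsilon$. We also have $s_\nu\le(\varepsilon/\nu)s_\varepsilon=10(1+\varepsilon)s_\varepsilon$. The size is thus at most $18(1+\varepsilon)s_\varepsilon\le36s_\varepsilon$.

Use i.i.d. copies of $\hat P_V$, and define
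$$m_l=\mathbb E\|\hat H^{(l)}\|_F^2,\qquad q_l=m_l-\mathbb E\|P\hat H^{(l)}\|_F^2,\qquad \delta_l=\mathbb E\|\hat H^{(l)}-H^{(l)}\|_F^2 .$$
The noise $(\hat P_l-P)\hat H^{(l)}$ has conditional mean zero. By (2), its second moment is at most $\gamma q_l$. The map $Z\mapsto\sigma(ZW^{(l)})$ is 1-Lipschitz and fixes zero, and $\|P\|=1$. Hence
$$m_{l+1}\le m_l-(1-\gamma)q_l,\qquad \delta_{l+1}\le \delta_l+\gamma q_l .$$
The first inequality gives $\sum_lq_l\le m_0/(1-\gamma)$. The second then gives $\delta_L\le\gamma m_0/(1-\gamma)=\varepsilon m_0$. ∎

### C.3 Proof of Proposition 10

Let $\mathcal S\sim\mathrm{DPP}(P^2)$, so that $\mathbb E|\mathcal S|=\kappa$. Recall that $N_1=I-P^2$.

**Step 1: the critical limit.** We claim that there is a matrix $Y=Y(\mathcal S)$, with no nonzero column outside $\mathcal S$, such that
$$\mathbb EY=N_1^{1/2}P,\qquad\mathbb E\|(Y-\mathbb EY)x\|^2\le\|N_1x\|^2\quad\text{for all }x.\tag{3}$$

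Let $\mu_\theta$ be the law $\mathrm{DPP}(\theta P^2)$. By inclusion–exclusion, it is continuous in $\theta$. For $\theta<1$, let $Y_\theta(\mathcal T)$ be $N_\theta^{1/2}$ times the output of Algorithm 1 on the sample $\mathcal T$. By Lemma 6, under $\mu_\theta$ we have $\mathbb EY_\theta=N_\theta^{1/2}P$ and $\mathbb EY_\theta^TY_\theta\preceq N_\theta/\theta$. In particular,
$$\mu_\theta(\mathcal T)\|Y_\theta(\mathcal T)\|_F^2\le n/\theta .$$

Let $\theta\uparrow1$. If $\mu_1(\mathcal T)>0$, then $Y_\theta(\mathcal T)$ stays bounded. Pass to a subsequence along which all these matrices converge, and call the limits $Y(\mathcal T)$. If $\mu_1(\mathcal T)=0$, the contribution of $\mathcal T$ to the mean has norm at most $\sqrt{\mu_\theta(\mathcal T)n/\theta}$, which tends to zero. Its contribution to the second moment is positive semidefinite and can be dropped.

Thus $\mathbb EY=N_1^{1/2}P$ and $\mathbb EY^TY\preceq N_1$. Subtracting $(\mathbb EY)^T\mathbb EY=P^2N_1$ gives (3).

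**Step 2: few smooth directions are poorly observed.** Define
$$S=\mathrm{diag}\big(\mathbf 1_{\{i\in\mathcal S\}}/c_i^2\big),\qquad J_0=\{j:\lambda_j^2>1-\eta\},\qquad U=\mathrm{span}\{u_j:j\in J_0\}.$$
Note that $\mathbb ES=I$. Put $t=\eta^2$. Let $V\subseteq U$ be spanned by those eigenvectors of the compression of $S$ to $U$ whose eigenvalues are at most $t$. We claim that
$$\mathbb E\dim V\le5\eta\kappa.\tag{4}$$

Generate $\mathcal S$ by (D2). Let $J$ index the retained eigenvectors, let $r=|J|$, and let $\Pi$ project onto their span $U_J$. Let $\tau$ count the eigenvalues at most $t$ of the compression of $S$ to $U_J$.

Every $x\in V$ satisfies $x^TSx\le t\|x\|^2$. By the Courant–Fischer theorem, $\dim(V\cap U_J)\le\tau$. The space $U\cap U_J$ has codimension $|J_0\setminus J|$ in $U$. Hence
$$\dim V\le\tau+|J_0\setminus J|,\qquad\mathbb E|J_0\setminus J|\le\eta|J_0|\le2\eta\kappa .$$

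It remains to bound $\mathbb E\tau$. Since $|\mathcal S|=r$, the compression of $S$ to $U_J$ has the same eigenvalues as the $r\times r$ matrix
$$\Gamma_{\mathcal S}=\big(\Pi_{ik}/(c_ic_k)\big)_{i,k\in\mathcal S}.$$
Given $J$, an $r$-element set $\mathcal T$ has probability $\det\Gamma_{\mathcal T}\prod_{i\in\mathcal T}c_i^2$. Also, $2^\tau\le\det(I+t\Gamma_{\mathcal S}^{-1})$. Expanding in principal minors,
$$\begin{aligned}
\mathbb E[2^\tau\mid J]&\le\sum_{|\mathcal T|=r}\det(\Gamma_{\mathcal T}+tI)\prod_{i\in\mathcal T}c_i^2
=\sum_{|\mathcal T|=r}\ \sum_{\mathcal R\subseteq\mathcal T}\det\Pi_{\mathcal{RR}}\prod_{i\in\mathcal T\setminus\mathcal R}(tc_i^2)\\
&\le\sum_{k=0}^r\binom rk\frac{(t\kappa)^k}{k!}\le\sum_{k\ge0}\frac{(t\kappa r)^k}{(k!)^2}\le e^{2\sqrt{t\kappa r}} .
\end{aligned}$$
The second line uses two facts. The principal minors of $\Pi$ of order $r-k$ sum to $\binom rk$. The $k$-th elementary symmetric polynomial in the $c_i^2$ is at most $\kappa^k/k!$.

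Since $\mathbb Er=\kappa$, two applications of Jensen's inequality give $\mathbb E\tau\le2\sqrt t\,\kappa/\log2\le3\eta\kappa$. This proves (4).

**Step 3: an estimator with bounded Euclidean variance.** Let the columns of $O$ be an orthonormal basis of the orthogonal complement of $V$ in $U$. Set
$$R=O(O^TSO)^{-1}O^TS,$$
with $R=0$ if that complement is trivial. The map $R$ reads only $\mathcal S$. It fixes the range of $O$ and vanishes on $V$, so $(I-R)U\subseteq V$. For any $z$, the vector $S^{1/2}Rz$ is an orthogonal projection of $S^{1/2}z$. Therefore
$$t\|Rz\|^2\le\|S^{1/2}Rz\|^2\le z^TSz .$$

Given $x$, let $z$ be its component orthogonal to $U$. Then $z$ is deterministic, $z\perp Rz$, and $\|z\|\le\|N_1x\|/\eta$. Using $\mathbb ES=I$,
$$\mathbb E\,\mathrm{dist}\big((I-R)x,V\big)^2\le\mathbb E\|z-Rz\|^2\le(1+1/t)\|z\|^2\le2\eta^{-4}\|N_1x\|^2 .$$

Conditionally on $\mathcal S$, draw $\hat P_V$ from Lemma 9 with $\nu=1/\eta$. Set $\hat P'=PR+\hat P_V(I-R)$, so that $\hat P'-P=(\hat P_V-P)(I-R)$. With $M=10\eta^{-5}$, we obtain
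$$\mathbb E[\hat P'\mid\mathcal S]=P,\qquad\mathbb E\|(\hat P'-P)x\|^2\le M\|N_1x\|^2.\tag{5}$$
By (4), the expected number of nodes read by $Y$ or $\hat P'$ is at most
$$\kappa+20\eta\kappa+s_{1/\eta}\le(1+21\eta)\kappa .$$

**Step 4: combining the estimators.** Recall that $f=2/(1+4M)$ and $N=N_1+f^2I$. Define
$$F=N^{1/2}-(1-f)N_1^{1/2},\qquad\hat P=N^{-1/2}\big((1-f)Y+F\hat P'\big).$$
This matrix has the required size, and $\mathbb E\hat P=P$ by (3) and (5). The eigenvalues of $F$ have the form $\sqrt{w+f^2}-(1-f)\sqrt w$ with $w\in[0,1]$. They lie in $[0,2f]$, so $\|F\|\le2f$.

The matrix $Y$ is a function of $\mathcal S$, while $\hat P'-P$ has conditional mean zero. The two noise terms are therefore orthogonal, and
$$\mathbb E\|N^{1/2}(\hat P-P)x\|^2\le\big((1-f)^2+4f^2M\big)\|N_1x\|^2=\|N_1x\|^2 .$$
Since $P$, $N_1$ and $N$ commute and $0\preceq N_1\preceq N$, we conclude that
$$\mathbb E\hat P^TN\hat P\preceq P^2N+N_1^2\preceq P^2N+N_1N=N.\qquad∎$$
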